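# Regression with Cost-based Rejection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with cost-based rejection, a model either predicts a real-valued label or pays a cost to abstain. The Bayes optimal model predicts the conditional mean wherever the conditional variance is below the cost. Existing guarantees require either solving a nonconvex problem or fitting the conditional mean everywhere, including where the model should abstain. We show that both requirements can be avoided. Suppose that the features are log-concave, that the Bayes optimal regressor and rejector are affine, and that the optimal rejection rate is bounded away from 0 and 1. Apart from a moment bound, the mean on the rejected region is arbitrary. Under a margin condition on the variance, our algorithm finds an affine pair with excess risk $\epsilon$ in time polynomial in the dimension and $1/\epsilon$. Without any margin condition, it still recovers the regressor in polynomial time, within a list of size $\epsilon^{-o(1)}$. For learning the pair, statistical query lower bounds show that neither the margin condition nor the condition on the rejection rate can be dropped. The main step is a reweighted least squares iteration that either halves the error of the regressor or reveals a direction correlated with the rejector.

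## 1 Introduction

Learning with rejection [6] allows a model to abstain when a prediction would be too risky. For real-valued labels, Zaoui et al. [19] studied rejection at a fixed rate, and Cheng et al. [5] formulated *regression with cost-based rejection* (RcR). The optimal RcR model is determined by the conditional mean and variance. Both are hard to estimate, and Cheng et al. identified the central problem as reaching the optimum without them.

Two approaches have been developed. The first trains the regressor and rejector jointly with a surrogate loss [5, 16]. Its guarantees concern near-minimizers of a nonconvex risk. A poor regressor causes instances to be rejected, and the regressor then stops learning from them. Cheng et al. address this with the Slow-Start heuristic, and Li et al. [15] show that joint learning has suboptimal local optima. The second approach, *no-rejection learning*, fits the regressor to all the data and learns the rejector afterwards [15, 18, 19]. It is consistent if the regressor class contains the conditional mean on the whole feature space.

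Neither approach gives an efficient algorithm when a simple model is correct on the accepted instances and arbitrarily wrong on the others, which is a basic reason to use rejection. Algorithms for conditional linear regression [3, 12] address a related goal, but they select instances with $k$-DNF formulas and do not target the Bayes risk. In classification, learning a linear classifier-rejector pair is NP-hard without distributional assumptions [17].

In this paper, we give a polynomial-time algorithm for affine pairs under log-concave features. To our knowledge, it is the first to reach the Bayes risk of RcR in high dimension without a model of the mean on the rejected region. Our contributions are as follows:

- We recover the Bayes optimal regressor within a short list in polynomial time, with no margin condition (Theorem 3).
- Under a margin condition, we learn an affine pair with excess risk $\epsilon$ in polynomial time (Theorem 4). The rejection boundary need not pass through the origin, and the cost may depend on the instance and the label.
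- We deduce from known lower bounds that statistical query algorithms need both the margin condition and the condition on the rejection rate (Proposition 5).

## 2 Preliminaries

### 2.1 Regression with Cost-based Rejection

An example $(x,y,c)$ consists of features $x\in\mathbb R^d$ with $d\ge2$, a label $y\in\mathbb R$, and an observed cost $c\ge0$. A known function $c=c(x)$ gives the setting of [5]. Taking $c$ to be an expert's loss gives single-expert deferral [16]. A pair $(h,r)$ predicts $h(x)$ if $r(x)>0$ and rejects otherwise. Its risk is

$$R_{\rm RcR}(h,r)=\mathbb E\big[(h(x)-y)^2\,\mathbb I[r(x)>0]+c\,\mathbb I[r(x)\le0]\big].$$

Let $R^\star_{\rm RcR}$ be the minimum over all measurable pairs. Define the mean, the gap, and the gain from accepting by

$$m(x)=\mathbb E[y\mid x],\qquad g(x)=\mathbb E[c\mid x]-\operatorname{Var}(y\mid x),$$

$$f_h(x)=\mathbb E[c-(h(x)-y)^2\mid x]=g(x)-(m(x)-h(x))^2 .$$

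Then $R_{\rm RcR}(h,r)=\mathbb Ec-\mathbb E[f_h\,\mathbb I[r>0]]$. We write $\|\cdot\|_p$ for $L_p$ norms, $|\cdot|$ for the Euclidean norm, and $s_\pm=\max(\pm s,0)$.

### 2.2 No-Rejection Learning

Fitting all the data can lose the entire benefit of prediction. Let $x$ be standard Gaussian and $c=1$. Let $y=0$ if $x_1>0$, and otherwise let $y=B\pm2$ with a random sign. The pair $(0,x_1)$ is Bayes optimal and has risk $1/2$. Least squares returns $h=B(1/2-x_1/\sqrt{2\pi})$. For every rejector,

$$R_{\rm RcR}(h,r)\ge1-\Pr(|h|<1)\ge1-2/B,$$

which is almost the cost of rejecting everything. After rescaling, this example satisfies all our assumptions.

### 2.3 Learning Noisy Halfspaces

If the regressor is known, learning the rejector is a noisy classification problem. Diakonikolas et al. [8] learn homogeneous halfspaces with Tsybakov noise under log-concave features in polynomial time. For general halfspaces, [9] treats Massart noise under Gaussian features and [11] treats reliable learning. Recent work gives approximation guarantees for adversarial labels under log-concave features [10, 20]. These results do not learn a regressor. They also cannot simply be applied to the losses of a fitted regressor, since $f_h$ may be negative almost everywhere on the region that should be accepted.

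We borrow several ideas from this literature: conditioning on slabs [1, 8], combining reweighting with online optimization [8], and extracting directions from moment tensors with sign-matching polynomials [9, 11]. Log-concave concentration was used in [8] to bound the number of such directions. Our filter is inspired by robust estimation [7], and our averaging step is Blackwell's argument [2].

## 3 Learning a Linear Regressor-Rejector

### 3.1 Bayes Optimal Solution

Since $f_h\,\mathbb I[r>0]\le g_+$, a pair $(h^\star,r^\star)$ is Bayes optimal exactly when, almost surely,

$$r^\star>0\ \Rightarrow\ m=h^\star\text{ and }g\ge0,\qquad r^\star\le0\ \Rightarrow\ g\le0. \tag{1}$$

This is the rule of [5, 19]. It places no restriction on $m$ in the rejected region.

**Definition 1.** (Linear problem) For $\alpha\in(0,1/2]$, a distribution is *$\alpha$-linear* if:

1. $x$ has a log-concave density;
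2. $\|y\|_8\le1$ and $\|c\|_4\le1$;
3. some Bayes optimal pair $(h^\star,r^\star)$ is affine and satisfies $\alpha\le\Pr(r^\star>0)\le1-\alpha$.

**Definition 2.** (Margin) For $\beta,\gamma\in(0,1]$, the *$(\beta,\gamma)$-margin condition* is that $\Pr(|g(x)|\le s)\le(s/\gamma)^\beta$ for all $s>0$.

The density of $x$ is unknown, and no smoothness of $m$ or $g$ is assumed. Write

$$z=r^\star(x)=v\cdot x-t,\qquad |v|=1.$$

Checking the two cases of (1) gives, for every $h$,

$$z\,f_h=|z|\,\big(|g|+(m-h)^2\big)-2z_+(h-h^\star)^2. \tag{2}$$

### 3.2 Training the Regressor-Rejector

Suppose $\|h-h^\star\|_2\le\delta$, and suppose we find a weight $W\ge0$ for which $Wf_h$ is nearly orthogonal to every affine function. It is then nearly orthogonal to the unknown $z$, so (2) gives

$$\mathbb E[W|z|(m-h)^2]=O(\delta^2).$$

Under this weight, the arbitrary part of the mean is controlled by the current error of the regressor. Our method has three components.

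1. **Reweighting.** We construct such a weight, unless low-degree moments reveal a direction correlated with $v$.
2. **Least squares.** A weighted fit halves $\delta$, unless its residuals reveal such a direction.
3. **Search.** We run these two steps in slabs near the current rejection boundary and try every direction that they return.

The search is affordable because the rejector is needed only to low accuracy. Let $L$ be of order $\log(1/\epsilon)$. By exponential tails, a rejector with error $L^{-2}$ already identifies a region on which least squares has error $\epsilon$. Our directions have correlation $1/\operatorname{polylog}L$ with $v$. The search therefore has depth $\operatorname{polylog}L$ and branching $\operatorname{poly}(L)$, and it visits $\epsilon^{-o(1)}$ nodes.

## 4 Theoretical Analysis

The algorithms receive independent examples and the parameters $\alpha,\epsilon$, as well as $\beta,\gamma$ when these are assumed. Running time counts examples and real arithmetic operations, including standard linear algebra. Exponents written $O(1)$ are absolute constants.

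### 4.1 Regressor Recovery and Excess Risk Bound

**Theorem 3.** *For each $\alpha$ there are a constant $C$ and an algorithm with the following guarantee. For every $\alpha$-linear distribution and $\epsilon\in(0,1)$, it runs in time $Cd^{C}\epsilon^{-O(1)}$ and returns at most $\exp\big(C(\log\log(16/\epsilon))^{C}\big)$ affine functions. With probability at least $0.95$, one of them satisfies $\|h-h^\star\|_2\le\epsilon$.*

Appendix D.1 gives the proof. A list is unavoidable here: if $g\equiv0$ and $m$ equals different affine functions on the two sides of a hyperplane, then each is the regressor of a Bayes optimal pair.

**Theorem 4.** *For each $\alpha,\beta$ there are a constant $C$ and an algorithm with the following guarantee. For every $\alpha$-linear distribution satisfying the $(\beta,\gamma)$-margin condition and every $\epsilon\in(0,1)$, it runs in time $Cd^{C}(\gamma\epsilon^{1/\beta})^{-O(1)}$. With probability at least $0.9$, it returns an affine pair with*

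$$R_{\rm RcR}(\hat h,\hat r)-R^\star_{\rm RcR}\le\epsilon .$$

Appendix D.2 gives the proof. The comparison is with the best measurable pair, although the algorithm estimates neither the variance function nor the mean on the rejected region.

### 4.2 Necessity of the Conditions

**Proposition 5.** *Let $x$ be standard Gaussian and let the cost be constant. In the parameter ranges of the lower bounds of [9], a statistical query algorithm with excess risk $\epsilon/2$ must make $2^{d^{\Omega(1)}}$ queries or use tolerance*

1. *$d^{-\Omega(\log(1/\epsilon))}$ on $\frac12$-linear distributions without a margin condition;*
2. *$d^{-\Omega(\log(1/\alpha))}$ on $\alpha$-linear distributions with $\epsilon<\alpha$, even if $|g|$ is bounded below by a constant.*

Appendix D.3 gives the reduction. For such algorithms, polynomial time requires a margin condition, and the exponent of $d$ must grow as $\alpha\to0$.

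### 4.3 Local Step and Search

Both theorems follow from two propositions. Call $x$ *$\Lambda$-regular* if $\tilde x=(1,x)$ satisfies $\Lambda^{-1}I\preceq\mathbb E\tilde x\tilde x^\top\preceq\Lambda I$. Below, $C$ depends only on $\alpha$ and $\Lambda$, the accuracy $\xi>0$ is sufficiently small in terms of these parameters, and $L=\log(1/\xi)$.

**Proposition 6.** (Local step) *There are an integer $k$ with $\log L\le k\le(\log L)^C$ and an algorithm running in time $Cd^C\xi^{-O(1)}$ with the following guarantee. On a $\Lambda$-regular, $\alpha$-linear distribution, it returns an affine function $h$ and at most $L^3$ unit vectors. With probability at least $1-\xi$, one of the following holds:*

- *(a) some returned vector $u$ satisfies $u\cdot v\ge1/k$;*
- *(b) $\|h-h^\star\|_2\le\sqrt\xi$ and $\Pr(|g|\le C\xi)\ge1/2$.*

**Proposition 7.** (Search) *Consider a $2$-regular, $\alpha$-linear distribution. Suppose we are given a unit vector $e_0$ and numbers $\theta_0\in[\xi^{1/10},\sqrt2]$ and $\hat t$, with $|e_0-v|\le\theta_0$ and $|\hat t-t|\le\theta_0/L^2$. In time $Cd^C\xi^{-O(1)}$ we can compute a list $\mathcal E$ of unit vectors and a list $\mathcal H$ of affine functions, each of size at most $\exp((\log L)^C)$. With probability at least $1-\sqrt\xi$, one of the following holds:*

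- *(a) some $e\in\mathcal E$ satisfies $|e-v|\le\theta_0/L^2$;*
- *(b) some $h\in\mathcal H$ satisfies $\|h-h^\star\|_2\le\xi^{1/4}$, and $\Pr(|g|\le\sqrt\xi)\ge\theta_0/L^3$.*

These are proved in Appendices B and C. Either outcome of Proposition 7 leads to the regressor. A margin condition excludes outcome (b), so the search then always improves the rejector.

## 5 Conclusion

We showed that the Bayes risk of RcR can be reached in polynomial time for affine pairs under log-concave features, given a margin condition and a rejection rate bounded away from 0 and 1. No model of the rejected labels is needed. The reason is identity (2): a rejected region that biases the regressor also produces excess loss, which can be used to downweight or locate it. Richer regressors and rejection regions remain open.

## A Conventions and Standard Facts

The letters $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. They depend only on $\alpha$, $\Lambda$, and the polynomial degree in use. Regularity makes the $L_2$ norm of an affine function comparable to the Euclidean norm of its coefficients.

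Log-concavity is preserved by projections, invertible affine maps, and conditioning on convex sets. We use the following facts for regular log-concave $x$.

**(F1)** [4] A polynomial $P$ of degree at most $K$ satisfies $\Pr(|P|>s\|P\|_2)\le Ce^{-\kappa s^{1/K}}$. In particular, $\|P\|_p\le C_p\|P\|_2$. A nonzero affine function $\ell$ satisfies $\Pr(|\ell|\le s\|\ell\|_2)\le Cs$.

**(F2)** [13] Every orthogonal projection of $x$ of dimension one or two has density at most $Ce^{-\kappa|\cdot|}$.

**(F3)** [14] If a polynomial $P$ depends only on an $n$-dimensional projection of $x$, then $\operatorname{Var}P\le C\log(n+1)\,\mathbb E|\nabla P|^2$.

In an $\alpha$-linear problem, Chebyshev's inequality gives $|t|\le C$. By (F2), both $\{z\ge\kappa\}$ and $\{z\le-\kappa\}$ have probability at least $3\alpha/4$. By (F1),

$$\mathbb E[\ell^2\,\mathbb I_A]\ge\kappa\|\ell\|_2^2\quad\text{if $\ell$ is affine and }\Pr(A)\ge\alpha/4. \tag{3}$$

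In particular, $\|h^\star\|_2\le C$. The density of $z$ is at most $Ce^{-\kappa|z|}$, and polynomials are dense in $L_4(e^{-\kappa|z|}dz)$. This gives one more fact.

**(F4)** For each $\eta>0$, there is a polynomial $p$, depending only on $\eta,\alpha,\Lambda$, with $\|p(z)-\mathbb I[z>0]\|_4\le\eta$.

**Estimation.** Call $\phi$ *observable* if $\phi=\mathbb E[\Phi\mid x]$ for an efficiently computable $\Phi(x,y,c)$ with $\|\Phi\|_3\le C$. For affine $h$ with $\|h\|_2\le C$, the functions $f_h$ and $m-h$ are observable. They remain so after multiplication by efficiently computable functions with bounded moments of all orders.

Let $\Pi_K$ be the $L_2$ projection onto polynomials of degree at most $K$, and put

$$N_K(\phi)=\|\Pi_K\phi\|_2=\max\{\mathbb E[\phi P]:\deg P\le K,\ \|P\|_2\le1\}.$$

In an orthonormal polynomial basis $(P_i)$, the variables $P_iP_j$ and $\Phi P_i$ have bounded variance by (F1). Chebyshev's inequality therefore controls the empirical Gram matrix and correlation vector. With $Cd^C\zeta^{-O(1)}$ examples, least squares estimates $\Pi_K\phi$ within $\zeta$ in $L_2$, and the empirical norms of all these polynomials are accurate to a factor $1\pm\zeta$. The algorithm need not know the basis. Scalar expectations and moment tensors are estimated in the same way.

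Each estimate uses fresh examples and has failure probability at most $\xi^{20}$. We argue on the event that the estimates are accurate. Every subroutine is stopped when it exceeds its time budget, so the time bounds hold even when its hypotheses fail.

## B Proof of Proposition 6

Call a unit vector $u$ a *hit* if $u\cdot v\ge1/k$. By (F4), choose a polynomial $p_0$ for which

$$q_+(z)=zp_0(z)^2,\qquad q_-(z)=z(1-p_0(z))^2$$

satisfy $\mathbb Eq_+\ge\kappa$ and $\mathbb Eq_-\le-\kappa$. Let $K_1$ bound their degrees, and set

$$\tau=(\log L)^{2K_1},\qquad k=\lceil\tau^4\rceil .$$

### B.1 Extracting Directions

The map $P\mapsto(\mathbb E\nabla^jP)_{j=0}^K$ is a triangular linear bijection from polynomials of degree at most $K$ to tuples of symmetric tensors. Each $\phi$ therefore determines symmetric tensors $T_j$ through

$$\mathbb E[\phi P]=\sum_{j=0}^K\langle T_j,\mathbb E\nabla^jP\rangle . \tag{4}$$

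Here $T_0=\mathbb E\phi$ and $T_1=\mathbb E[\phi\,(x-\mathbb Ex)]$. Applying (4) to monomials expresses each entry of $T_j$ as a polynomial of constant size in bounded moments of $x$ and bounded $\phi$-weighted moments. So we can compute a symmetric $\hat T_j$ within $\xi$ of $T_j$ in Frobenius norm.

**Lemma 8.** *For observable $\phi$, we can compute a set $\mathcal U_K(\phi)$ of at most $2Kk$ unit vectors. If it contains no hit, then for $1\le j\le K$ and all unit vectors $u_2,\dots,u_j$,*

$$|T_j(v,u_2,\dots,u_j)|\le C\big(k^{-1/3}N_K(\phi)+\xi\big).$$

*Proof.* Let $V$ be a subspace of dimension $n$ and let $S\in V^{\otimes j}$ be symmetric. Take the polynomial $P$ on $V$ of degree at most $j$ with $\nabla^jP=S$ and $\mathbb E\nabla^iP=0$ for $i<j$. Applying (F3) $j$ times gives $\|P\|_2\le(C\log(n+1))^{j/2}\|S\|_F$. With $M=N_K(\phi)+\xi$, equation (4) yields

$$\|\hat T_j|_V\|_F\le CMn^{1/6}. \tag{5}$$

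Start with $V=\mathbb R^d$. While $n=\dim V>k$, regard $\hat T_j|_V$ as a linear map $V\to V^{\otimes(j-1)}$ and replace $V$ by the span of its top $\lceil n/2\rceil$ right singular vectors. By (5), the map has operator norm at most $CMn^{-1/3}$ on the discarded subspace.

Fix unit arguments and evaluate $\hat T_j$ on their projections onto $V$. By symmetry, one replacement changes this value by at most $jCMn^{-1/3}$. The dimensions decrease geometrically, so the total change is at most $CMk^{-1/3}$.

For each $j$, output an orthonormal basis of the final $V$ with both signs. If there is no hit, the projection of $v$ onto $V$ has norm at most $k^{-1/2}$. Apply (5) to the span of the $j$ projected arguments. The final value is then at most $CMk^{-1/2}$ in absolute value, which proves the claim. ∎

### B.2 Filtering

Lemma 8 is useful when $N_K(\phi)$ is not much larger than the signal. The next lemma arranges this for a function of arbitrary sign.

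**Lemma 9.** *For observable $\phi$, we can compute $W\ge0$ with $\mathbb E(1-W)_+\le1/L$ and $\|W\|_p\le C_p$ for all finite $p$, such that*

$$|\mathbb E[W\phi]|\le2\xi\qquad\text{or}\qquad N_{K_1}(W\phi)\le C\tau\,|\mathbb E[W\phi]|.$$

*Proof.* Hats denote estimates with error at most $\xi/10$. Start with $W=1$ and write $\mu=\mathbb E[W\phi]$. Stop if $|\hat\mu|\le\xi$. Otherwise, replace $\phi$ by $-\phi$ if necessary so that $\mu>0$.

In each iteration, find $P$ of degree at most $K_1$ with $\|P\|_2\le1$ and $N_{K_1}(W\phi)\le3\mathbb E[W\phi P]+\xi$. Set

$$\chi_1=\min\{(P-\tau)_+,1/\xi\},\qquad\chi_2=(\tau-P)_+/\tau,\qquad\nu_i=\mathbb E[W\phi\chi_i].$$

Apply the first rule whose condition holds.

1. If $\hat\mu\le\xi$, stop.
2. If $\hat\nu_1\ge\hat\mu$, multiply $W$ by $1-(\xi\hat\mu/\hat\nu_1)\chi_1$ and repeat.
3. If $\hat\nu_2\le-\hat\mu$, multiply $W$ by $1+(\hat\mu/|\hat\nu_2|)\chi_2$ and stop.
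4. Otherwise, stop.

The factor in rule 2 lies in $[0,1]$, and it multiplies $\mu$ by a number in $[1-2\xi,1-\xi/2]$. Thus $\mu$ stays positive and rule 2 is used at most $CL/\xi$ times. By (F1),

$$\mathbb E\chi_1\le\Pr(P>\tau)^{1/2}\le Ce^{-\kappa\log^2L}\le L^{-3}.$$

Each use of rule 2 lowers $\mathbb EW$ by at most $\xi L^{-3}$, and rule 3 only increases $W$. Hence $\mathbb E(1-W)_+\le1/L$. The moment bounds follow from $W\le2+|P|$.

After rule 1, $0<\mu\le2\xi$. After rule 3, $|\mu|\le\xi/5$. In rule 4, we have $\mu\ge\xi/2$, $\nu_1\le2\mu$, and $-\nu_2\le2\mu$. Moreover,

$$P=\tau+\chi_1-\tau\chi_2+(P-\tau-1/\xi)_+ .$$

The last term is at most $\xi P^2$, so its $L_2$ norm is at most $C\xi$. Therefore $\mathbb E[W\phi P]\le(3\tau+2)\mu+C\xi\le C\tau\mu$. ∎

### B.3 Controlling the Rejected Labels

Call $W\ge0$ *admissible* if $\mathbb E(1-W)_+\le2/L$ and $\|W\|_p\le C_p$ for all finite $p$. These constants depend only on $\alpha,\Lambda,p$.

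**Lemma 10.** *Let $h$ be affine with $\|h-h^\star\|_2\le\delta$, where $\sqrt\xi\le\delta\le C$. We can compute an admissible $W$ and at most $CLk$ unit vectors such that, except with probability $\xi^2$, either one of them is a hit or*

$$\mathbb E\big[W|z|\big(|g|+(m-h)^2\big)\big]\le C\delta^2. \tag{6}$$

*Proof.* We first treat one affine function $a$ with unit coefficient vector. Apply Lemma 9 to $a_+f_h$ and to $a_-f_h$, obtaining $W^+$ and $W^-$. Let $\phi$ be either of $W^\pm a_\pm f_h$, and put $\mu=\mathbb E\phi$. We claim that

$$\mathcal U_{K_1}(\phi)\text{ contains no hit}\quad\Longrightarrow\quad|\mu|\le C_1\delta^2. \tag{7}$$

This is immediate if $|\mu|\le2\xi$, so assume $N_{K_1}(\phi)\le C\tau|\mu|$. Choose $q\in\{q_+,q_-\}$ with $\mu\,\mathbb Eq\le-\kappa|\mu|$. Since $q$ is $z$ times a square, (2) and Hölder's inequality give $\mathbb E[\phi q]\ge-C\delta^2$. On the other hand, $\mathbb E\nabla^j[q(z)]=\mathbb E[q^{(j)}(z)]\,v^{\otimes j}$, so (4) and Lemma 8 give

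$$\mathbb E[\phi q]\le-\kappa|\mu|+C\tau k^{-1/3}|\mu|+C\xi .$$

Since $\tau k^{-1/3}\to0$ as $\xi\to0$, this proves (7).

We next treat all affine functions at once. Let $n=\lceil\xi^{-2}\rceil$ and $G_0=0\in\mathbb R^{d+1}$. At step $i\le n$, take $a$ with coefficient vector $G_{i-1}/|G_{i-1}|$, or any unit vector if $G_{i-1}=0$. Obtain $W_i^\pm$ and the two means $\mu_i^\pm$ as above. Set

$$W_i=W_i^+\,\mathbb I[a>0]+W_i^-\,\mathbb I[a\le0],\qquad G_i=G_{i-1}+w_i,$$

where $w_i$ estimates $\mathbb E[W_if_h\tilde x]$ within $\xi$.

Put $\rho_i=|\mu_i^+|+|\mu_i^-|+\xi$. We have $|w_i|\le C$ and $w_i\cdot G_{i-1}\le\rho_i|G_{i-1}|$. Hence $|G_i|^2\le(|G_{i-1}|+\rho_i)^2+C^2$, and induction gives $|G_n|\le\sum_i\rho_i+C\sqrt n$. The average $W=\frac1n\sum_iW_i$ is admissible and satisfies

$$|\mathbb E[Wf_h\tilde x]|\le2\bar\mu+C\xi, \tag{8}$$

where $\bar\mu$ is the average of $2n$ estimates $|\hat\mu_i^\pm|$, each accurate within $\xi$.

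Draw $\lceil3L\rceil$ indices $(i,\pm)$ independently, with probabilities proportional to $|\hat\mu_i^\pm|$. Output the union of the corresponding sets $\mathcal U_{K_1}(\phi)$. If $\bar\mu=0$, output no vectors.

By (7), an index without a hit has $|\hat\mu_i^\pm|\le(C_1+1)\delta^2$. If $\bar\mu>2(C_1+1)\delta^2$, each draw therefore yields a hit with probability at least $1/2$, and all draws miss with probability at most $\xi^2$. Otherwise, (8) gives $|\mathbb E[Wf_hz]|\le C\delta^2$, and (2) gives (6). ∎

### B.4 Halving the Error of the Regressor

**Lemma 11.** *Let $h,\delta$ be as in Lemma 10, and let an admissible $W$ satisfy (6). We can compute an affine $h'$ and at most $Ck$ unit vectors such that either one of them is a hit or $\|h'-h^\star\|_2\le\delta/2$.*

*Proof.* Take $p$ from (F4), for a small constant $\eta$ chosen below, and let $K_2=\deg p+2$. In this proof, $C$ and $\kappa$ do not depend on $\eta$, while $C_\eta$ may.

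The bound (6) is weak near the boundary $z=0$, so we first add a factor to the weight. If $\deg P\le K_2+1$, Cauchy–Schwarz gives

$$|\mathbb E[Wz(m-h)P]|\le\mathbb E[W|z|(m-h)^2]^{1/2}\,\mathbb E[W|z|P^2]^{1/2}\le C_\eta\delta\|P\|_2 .$$

The coefficient vector of $z$ has norm at least one. Thus the linear map $a\mapsto\Pi_{K_2+1}(Wa(m-h))$ on affine functions has a singular value at most $C_\eta\delta$. Estimate this map within $\xi$ in operator norm, and let $a$ be a bottom singular vector of the estimate. Then $N_{K_2+1}(Wa(m-h))\le C_\eta\delta$. Testing against polynomials $aP$ gives

$$N_{K_2}\big(Wa^2(m-h)\big)\le C_\eta\delta. \tag{9}$$

For small $\kappa$, the event $\{W\ge1/2,\ |a|\ge\kappa,\ z\ge\kappa\}$ has probability at least $\alpha/4$. By (3), every affine $\ell$ satisfies

$$\mathbb E[Wa^2\ell^2\min(z_+,1)]\ge\kappa\|\ell\|_2^2. \tag{10}$$

Least squares with weight $Wa^2$ is therefore well conditioned. Use it to compute $h'$ such that

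$$\phi=Wa^2(m-h')\quad\text{satisfies}\quad|\mathbb E[\phi\tilde x]|\le\xi. \tag{11}$$

Testing (9) and (11) against $h'-h$ and using (10) gives $\|h'-h\|_2\le C_\eta\delta$. Consequently, $N_{K_2}(\phi)\le C_\eta\delta$.

Output $h'$ and $\mathcal U_{K_2}(\phi)$, and suppose there is no hit. Let $\delta'=\|h^\star-h'\|_2$, which we may assume is positive. Put $\ell=(h^\star-h')/\delta'$ and $q(z)=zp(z)$. Since $m-h'=\delta'\ell$ on $\{z>0\}$, (10) gives

$$\mathbb E[\phi\,\ell\,z_+]\ge\kappa\delta'. \tag{12}$$

By (6) and $\|h'-h\|_2\le\delta+\delta'$, we have $\mathbb E[W|z|(m-h')^2]\le C(\delta+\delta')^2$. Hence

$$|\mathbb E[\phi\,\ell\,(q-z_+)]|\le C(\delta+\delta')\,\mathbb E\big[Wa^4\ell^2|z|(p-\mathbb I[z>0])^2\big]^{1/2}\le C\eta(\delta+\delta'). \tag{13}$$

Now expand $\mathbb E[\phi\,\ell q]$ by (4). By (11), the terms $j=0,1$ contribute at most $C_\eta\xi$. For $j\ge2$,

$$\mathbb E\nabla^j(\ell q)=\mathbb E[\ell q^{(j)}]\,v^{\otimes j}+j\,\mathbb E[q^{(j-1)}]\operatorname{sym}\big(\nabla\ell\otimes v^{\otimes(j-1)}\big).$$

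Both tensors contain a factor $v$, so Lemma 8 gives

$$|\mathbb E[\phi\,\ell q]|\le C_\eta(k^{-1/3}\delta+\xi). \tag{14}$$

Combining (12)–(14) with $\xi\le\sqrt\xi\,\delta$ yields

$$\kappa\delta'\le C\eta(\delta+\delta')+C_\eta\big(k^{-1/3}+\sqrt\xi\big)\delta .$$

Choose $\eta$ with $C\eta\le\kappa/10$. For sufficiently small $\xi$, the last term is at most $\kappa\delta/10$, and so $\delta'\le\delta/2$. ∎

### B.5 Completing the Proof

Start with $h=0$ and a constant $\delta\ge\|h^\star\|_2$. While $\delta\ge\sqrt\xi$, apply Lemmas 10 and 11, replace $h$ by $h'$, and halve $\delta$. Keep all the vectors found.

There are at most $CL$ rounds, $CL^2k\le L^3$ vectors, and $\xi^{-4}$ estimates. A failure occurs before the first hit with probability at most $CL\xi^2+\xi^{16}\le\xi$.

If there is neither a hit nor a failure, the final $h$ satisfies $\|h-h^\star\|_2\le\sqrt\xi$, and the last weight satisfies $\mathbb E[W|z||g|]\le C\xi$. Since $\Pr(W|z|\ge\kappa)\ge3/4$, Markov's inequality gives $\Pr(|g|\le C\xi)\ge1/2$. ∎

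## C Proof of Proposition 7

### C.1 A Slab That Crosses the Boundary

**Lemma 12.** *There are constants $\kappa_0,C_0$ with the following property. Every two-dimensional subspace containing $v$ has a point $x_0$ with $v\cdot x_0=t$ and $|x_0|\le C_0$, such that the projected density is at least $\kappa_0$ on the disc of radius $\kappa_0$ around $x_0$.*

*Proof.* Choose $C_0$ so that the centered disc of radius $C_0$ has probability at least $1-\alpha/4$. Within it, the set where the density is at least $\alpha/(4\pi C_0^2)$ is convex and has probability at least $1-\alpha/2$.

The line $z=0$ divides this set into two convex parts, each of probability at least $\alpha/2$. By (F2), each has area at least $\kappa$. Each has perimeter at most $2\pi C_0$. The inradius of a planar convex set is at least its area divided by its perimeter, so each part contains a disc of constant radius. Let $x_0$ be the point where the segment between their centers meets the line. Convexity gives the claim. ∎

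Let $e$ be a unit vector with $\theta/2<|e-v|\le\theta\le\sqrt2$. Write

$$v=e\cos\vartheta+w\sin\vartheta,\qquad w\perp e,\quad|w|=1.$$

Then $\cos\vartheta\ge0$ and $\sin\vartheta\ge\theta/3$. Take $x_0$ from Lemma 12 for $\operatorname{span}(e,v)$. For a slab $B=\{s\le e\cdot x\le s+b\}$, define stretched features

$$x'=x-(e\cdot x)e+\frac{e\cdot x-s}{b}\,e .$$

**Lemma 13.** *Suppose $x_0\in B$ and $b/\theta$ is below a sufficiently small constant. Then $\Pr(B)\ge\kappa b$. Conditionally on $B$, the law of $(x',by,b^2c)$ is $\Lambda'$-regular and $\alpha'$-linear, where $\Lambda',\alpha'$ depend only on $\alpha$. Its regressor is $bh^\star$ and its gap is $b^2g$.*

*Proof.* Consider the points $x_0+\lambda e+\lambda'w$ in $B$ with $|\lambda'|\in[\kappa_0/4,\kappa_0/2]$. They form two rectangles inside the disc of Lemma 12, each of probability at least $\kappa_0^2b/4$. On them, $z=\lambda\cos\vartheta+\lambda'\sin\vartheta$ has the sign of $\lambda'$, because $|\lambda|\le b<\kappa_0\theta/12$. Also $\Pr(B)\le Cb$ by (F2). So $\Pr(B)\ge\kappa b$, and both signs of $z$ have conditional probability at least a constant $\alpha'$.

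For any unit $w'\perp e$, (F2) shows that the conditional density of $(e\cdot x',w'\cdot x')$ is at most $Ce^{-\kappa|\lambda'|}$ at $(\lambda,\lambda')\in[0,1]\times\mathbb R$, and it vanishes elsewhere. Every unit linear functional of $x'$ thus has bounded second moment and bounded density. Its variance is therefore bounded below, which gives regularity.

The conditional norms satisfy $\|by\|_8\le b(\kappa b)^{-1/8}\le1$ and $\|b^2c\|_4\le b^2(\kappa b)^{-1/4}\le1$. Log-concavity and (1) are preserved. ∎

### C.2 The Search Tree

Let $k$ be the integer of Proposition 6 for $\alpha',\Lambda'$. Build a tree with root $(e_0,\theta_0)$. A node $(e,\theta)$ is a leaf if $\theta\le\theta_0/L^2$. At any other node, set

$$b=\frac{\theta}{6k},\qquad\theta'=\sqrt{\theta^2-b^2}.$$

Cover $\{|e\cdot x-\hat t|\le(C_0+1)\theta\}$ by at most $Ck$ slabs of width $b$. Run Proposition 6 on each stretched conditional distribution, using rejection sampling. Add each returned regressor to $\mathcal H$, after dividing it by $b$ and expressing it in the original coordinates.

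The children of the node are $(e,\theta')$ and, for each returned vector $u$,

$$\left(\frac{e+bu_\perp}{|e+bu_\perp|},\ \theta'\right),\qquad u_\perp=u-(u\cdot e)e .$$

Let $\mathcal E$ consist of the vectors at the leaves.

The depth is at most $Ck^2\log L$ and the branching is at most $CkL^3$. The tree and both lists therefore have size at most $\exp((\log L)^C)\le1/\xi$. At every node, $b\ge\theta_0/(6kL^2)\ge\xi^{1/9}$. Sampling from a slab satisfying Lemma 13 thus costs a factor $\xi^{-O(1)}$, with failure probability at most $\xi$. Calls exceeding this budget are abandoned. This proves the time bound.

Call a node *good* if $|e-v|\le\theta$. The root is good. We show that a good internal node has a good child unless outcome (b) of Proposition 7 holds.

If $|e-v|\le\theta/2$, the child $(e,\theta')$ is good. Otherwise,

$$|e\cdot x_0-\hat t|\le|(e-v)\cdot x_0|+|t-\hat t|\le(C_0+1)\theta,$$

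so one of the slabs contains $x_0$, and Lemma 13 applies to it. In its stretched coordinates, the normal of the rejector is proportional to $w+\nu e$, where $0\le\nu=b\cot\vartheta\le1/(2k)$.

Suppose this call returns a hit $u$. Then $u\cdot w\ge1/k-\nu\ge1/(2k)$, and so $u_\perp\cdot v\ge b$. Hence

$$|e+bu_\perp-v|^2\le\theta^2-2b^2+b^2=\theta'^2 .$$

Normalizing $e+bu_\perp$ projects it onto the unit ball and cannot increase its distance to $v$. The corresponding child is good.

Suppose instead that the call gives outcome (b) of Proposition 6. Undoing the label scaling and the stretching each costs a factor of at most $C/b$. So some $h\in\mathcal H$ satisfies

$$\|h-h^\star\|_2\le C\sqrt\xi/b^2\le\xi^{1/4}.$$

Moreover, $|g|\le C\xi/b^2\le\sqrt\xi$ on at least half the probability mass of the slab. That set has probability at least $\kappa b/2\ge\theta_0/L^3$. This is outcome (b) of Proposition 7.

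If this never happens, we reach a good leaf, which is outcome (a). The argument uses one call at each of at most $L$ levels, so it fails with probability at most $2L\xi\le\sqrt\xi$. ∎

## D Proofs of the Main Results

By (F1) and Chebyshev's inequality, centering and whitening with $\operatorname{poly}(d)$ examples makes $x$ $2$-regular with probability at least $0.99$. Our assumptions and conclusions are affine invariant, so we assume that this has been done. Given $\hat t$, write $r_e(x)=e\cdot x-\hat t$.

### D.1 Proof of Theorem 3

Set $\xi=\kappa\epsilon^4$ and $\theta_0=\sqrt2$. Run Proposition 7 for $e_0=\pm(1,0,\dots,0)$ and for every $\hat t$ in a grid of mesh $L^{-2}$ on $[-C,C]$. Fix a constant $\kappa_1$ with $\Pr(z>2\kappa_1)\ge3\alpha/4$. Output all members of the lists $\mathcal H$. For every $e\in\mathcal E$, also output the least squares fit on $A=\{r_e>\kappa_1\}$. The stated time and list bounds follow.

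At least one run satisfies the hypotheses of Proposition 7. If it gives outcome (b), we are done. Otherwise, some $e$ has $\|r_e-z\|_2\le C/L^2$. By (F1),

$$\Pr(|r_e-z|\ge\kappa_1)\le Ce^{-\kappa L^2}\le\xi^2 .$$

Hence $\Pr(A)\ge\alpha/2$ and $\Pr(A\cap\{z\le0\})\le\xi^2$. Let $h_A$ be the population least squares fit on $A$. By (3), the normal equations, and Hölder's inequality,

$$\kappa\|h_A-h^\star\|_2^2\le\mathbb E\big[\mathbb I_{A\cap\{z\le0\}}(m-h^\star)(h_A-h^\star)\big]\le C\xi\|h_A-h^\star\|_2 .$$

The fit is well conditioned by (3), so we can estimate $h_A$ within $\xi$. The estimate is within $C\xi\le\epsilon$ of $h^\star$. ∎

### D.2 Proof of Theorem 4

Constants may now depend on $\beta$. Set $\epsilon_1=\kappa\epsilon^4$, and then $\xi=\kappa'\gamma^4\epsilon_1^{10/\beta}$ for a sufficiently small constant $\kappa'$. Then $\epsilon_1\ge\xi^{1/10}$, and the margin condition gives

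$$\Pr(|g|\le\sqrt\xi)\le\xi^{\beta/4}\epsilon_1<\epsilon_1/L^3 . \tag{15}$$

Outcome (b) of Proposition 7 is therefore impossible when $\theta_0\ge\epsilon_1$.

Run Theorem 3 with accuracy $\xi$. Try every $h$ in its list, every $\hat t$ in a grid of mesh $\epsilon_1/L^2$ on $[-C,C]$, and both initial vectors $\pm(1,0,\dots,0)$. Consider a choice for which $\|h-h^\star\|_2\le\xi$, $|\hat t-t|\le\epsilon_1/L^2$, and the initial vector is within $\sqrt2$ of $v$.

**Halving the error of the rejector.** Suppose the current vector is within $\theta\in[\epsilon_1,\sqrt2]$ of $v$. Proposition 7 returns a list $\mathcal E$ containing some $e^\circ$ with $|e^\circ-v|\le\theta/L^2$. We select a member within $\theta/2$ of $v$ by pairwise comparison. For a small constant $\kappa_2$, define

$$A(e,e')=\{r_er_{e'}<0,\ \min(|r_e|,|r_{e'}|)>\kappa_2\theta\},$$

$$D(e,e')=\mathbb E\big[f_h\operatorname{sign}(r_e)\,\mathbb I_{A(e,e')}\big]=-D(e',e).$$

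By (F1), $|r_{e^\circ}-z|\le\kappa_2\theta$ outside an event of probability $\xi^2$. By (1), $f_h\operatorname{sign}(z)\ge|g|-(h-h^\star)^2$ almost surely. Since $f_h$ and $g$ have bounded $L_2$ norms, every $e'$ satisfies

$$D(e^\circ,e')\ge\mathbb E\big[|g|\,\mathbb I_{A(e^\circ,e')}\big]-C\xi. \tag{16}$$

Suppose $|e'-v|>\theta/2$. Take the disc of Lemma 12 in a plane containing $v$ and $e'$. It has two sectors, each of angle at least $\theta/2$, on which $v\cdot(x-x_0)$ and $e'\cdot(x-x_0)$ have opposite signs. On at least one of them, chosen by the sign of $e'\cdot x_0-t$, the functions $z$ and $e'\cdot x-t$ also have opposite signs. That sector has probability at least $\kappa_3\theta$, with $\kappa_3$ independent of $\kappa_2$.

Remove the two strips where $|z|$ or $|e'\cdot x-t|$ is at most $2\kappa_2\theta$, and remove the exceptional event above. By (F2), this costs at most $C\kappa_2\theta+\xi^2$. What remains lies in $A(e^\circ,e')$. For small $\kappa_2$, we obtain $\Pr(A(e^\circ,e'))\ge\kappa_3\theta/2$. Equations (15) and (16) now give

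$$D(e^\circ,e')\ge\kappa_3\theta\sqrt\xi/4-C\xi\ge2\xi^{3/4}. \tag{17}$$

Estimate every $D(e,e')$ within $\xi$. Select any $e'$ with $\hat D(e,e')\le\xi^{3/4}$ for all $e\in\mathcal E$, and abandon the run if there is none. By (16) and antisymmetry, $e^\circ$ qualifies. By (17), every qualifying vector is within $\theta/2$ of $v$.

**Excess risk.** After at most $CL$ repetitions we have $|e-v|\le\epsilon_1$, and so $\|r_e-z\|_2\le C\epsilon_1$. The two rejectors disagree with probability at most

$$\Pr(|z|\le\sqrt{\epsilon_1})+\Pr(|r_e-z|\ge\sqrt{\epsilon_1})\le C\sqrt{\epsilon_1}.$$

Changing first the regressor and then the rejector gives

$$R_{\rm RcR}(h,r_e)-R^\star_{\rm RcR}\le\|h-h^\star\|_2^2+C\|f_h\|_2\,\epsilon_1^{1/4}\le\epsilon/2 .$$

Finally, discard the candidate pairs whose regressors have coefficient norm above a sufficiently large constant. The pair just constructed remains. The remaining pairs have losses of bounded variance, and there are polynomially many of them. Estimate each risk within $\epsilon/4$ and return the best pair. The total failure probability is at most $0.1$. ∎

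### D.3 Proof of Proposition 5

Diakonikolas et al. [9] prove the two stated query-tolerance lower bounds for attaining excess classification error $\epsilon$ when $x$ is Gaussian and the Bayes classifier is a halfspace. The first holds for homogeneous halfspaces with flip probabilities at most $1/2$. The second holds for halfspaces with probability at least $\alpha>\epsilon$ on each side and flip probabilities at most $1/2-\Omega(1)$.

Given such an example $(x,o)$ with $o\in\{\pm1\}$, set $c=1/2$. Set $y=0$ if $o=1$, and otherwise let $y$ be an independent random sign. Then $m=0$ and $g=\mathbb E[o\mid x]/2$, so the Bayes classifier is a Bayes optimal rejector.

For any pair $(h,r)$, we have $R_{\rm RcR}(h,r)\ge R_{\rm RcR}(0,r)$. The excess risk of $(0,r)$ is half the excess classification error of $r$. Each statistical query about $(x,y,c)$ is simulated by one query about $(x,o)$, by averaging over the random sign. Both lower bounds follow. ∎

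## E Limitations

Our results establish polynomial-time learnability, and we report no experiments. The constants are very large, and we have not matched the dependence of the exponent of $d$ on $\alpha$ to the lower bound. The analysis requires log-concave features, bounded moments, and an affine Bayes optimal pair. It does not cover fully agnostic learning. Proposition 5 concerns learning the pair, and we do not know whether recovering the regressor alone requires the rejection rate to be bounded away from zero.
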